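# Survivorship Bias in Long-Horizon Joint Chance Constrained Safe-Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint chance constrained safe-optimal control charges a policy only for a selected fraction $\alpha$ of its trajectories, all of which must be safe. The selection is meant to remove the incentive to crash. We ask what an optimal policy does with the other trajectories. We consider finite time-invariant Markov decision processes in which failure is avoidable and the best failure-free stationary rule is unique, mixing and nondegenerate. We also assume that risk is attractive, either in a spectral sense or because zero-cost inputs are available. For long horizons $N$, every exactly optimal policy then has safety $\alpha+O(N^{-1/2})$. Outside an event of probability $O(N^{-1/2})$, it coincides with a never-failing policy on the runs where that policy is cheap, and crashes on all other runs, order $\sqrt N$ steps before the end. The mean cost of safe trajectories drops by order $\sqrt N$, although the surviving runs save only $O(N^{-1/2})$ on average. No tie-breaking rule avoids this, but a failure penalty as small as $e^{-o(\sqrt N)}$ drives the safety to one.

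## I. Introduction

A joint chance constraint (JCC) requires the whole trajectory of a stochastic system to be safe with probability at least $\alpha$. Policies that minimise expected cost under a JCC may abandon a mission on purpose, because failing is cheap [2]. Schmid, Miller, Zeller, Fochesato, Sutter and Lygeros [1] proposed *safe-optimal control* as a remedy. A weight $a$, optimised together with the policy, selects safe trajectories of total mass $\alpha$, and only these are charged.

The freedom in $a$ is central to this proposal. If every safe trajectory were charged, a controller could lower its bill by crashing the expensive ones. With a free weight it can deselect them instead, and [1, Sec. III-C] argues that they can then be kept safe at no loss. This suggests that the safest optimal policy could be much safer than $\alpha$. The experiments in [1] showed no such slack, which the authors attribute to the small chance that an unfavourable run still ends cheaply. We therefore ask: *if failure is entirely avoidable, how many deselected trajectories survive, and what do the crashes buy?*

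For long horizons and under the assumptions below, almost none survive and the crashes buy almost nothing. Once a run has no chance of being selected, the policy is indeed free to keep it safe. Before that point, however, the run must cross a wide band in which gambling is strictly optimal, and it rarely gets across.

Risk taking by agents that are behind a target is familiar from gambling, diffusion control and resource-constrained bandits [3]–[5]. Classical turnpike results show that expected-cost optimal inputs become stationary far from the terminal time [6], [7]. Central limit approximations have been used to evaluate risk criteria over stationary policies [8], and exponential criteria [9] govern optimal large-deviation rates [10]. Such estimates do not determine what a budget-dependent optimal policy does on runs that contribute exponentially little to its objective. We resolve this by estimating the controlled value function up to a constant factor, in the spirit of Bahadur and Rao [11]. Our contributions are as follows.

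- We prove a turnpike property: optimal inputs are failure-free and minimise expected cost, even when the budget falls short by a small fraction of the expected remaining cost.
- We find a band of budgets in which every optimal policy fails at a rate bounded away from zero.
- We determine the asymptotic safety, the surviving runs and the order of the failure times of every optimal policy. The improvement in the cost of safe trajectories is asymptotically a selection effect.
- We show that a vanishing failure penalty removes the crashes.

**Outline.** Section II states the problem and assumptions. Section III presents the results, Section IV gives examples, and Section V concludes. Proofs are in the Appendix.

**Notation.** We write $y^+=\max(y,0)$ and $\operatorname{osc}=\max-\min$. The standard normal distribution function, density and $\alpha$-quantile are $\Phi$, $\varphi$ and $z_\alpha$. The positive constants $C,\delta$ may change from line to line. They never depend on the horizon or the policy.

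## II. Preliminaries and Problem Formulation

**Markov Decision Process.** We consider a time-invariant MDP with finite state space $\mathcal X=\mathcal X^s\cup\{x^\dagger\}$, finite input space $\mathcal U$ and kernel $\mathcal Q$. The failure state $x^\dagger$ is absorbing. The stage cost is $\ell:\mathcal X\times\mathcal U\to[0,\bar\ell]$, and there is no terminal cost. Policies may be randomised and may depend on the history $h_k$. We write
$$c_k=\sum_{j<k}\ell(x_j,u_j),\qquad L=c_N,\qquad S=\{x_N\in\mathcal X^s\}.$$
The failure time $\tau$ is the first $k$ with $x_k=x^\dagger$, with $\tau=\infty$ on $S$. Sums over $x'$ run over $\mathcal X^s$.

**Safe-Optimal Control.** The standard JCC problem is
$$\min_\pi\ \mathbb E^\pi_{x_0}[L]\quad\text{s.t.}\quad \mathbb P^\pi_{x_0}(S)\ge\alpha. \tag{1}$$
The safe-optimal problem of [1] also optimises a weight $a(h_N)\in[0,1]$:
$$J_N^\star=\min_{\pi,a}\ \mathbb E^\pi_{x_0}[aL]\quad\text{s.t.}\quad \mathbb E^\pi_{x_0}[a\mathbb 1_S]\ge\alpha. \tag{2}$$

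**Riskless and Nominal Inputs.** Let $\mathcal V$ be the largest subset of $\mathcal X^s$ in which the state can be kept forever with probability one. For $x\in\mathcal X^s$, the pair $(x,u)$ is *riskless* if $\mathcal Q(\mathcal V|x,u)=1$, and *risky* otherwise.

Let $v_n(x)$ be the least expected $n$-step cost from $x$ among policies that are almost surely safe for $n$ steps, with $v_n(x)=\infty$ if there is none. When $v_n(x)<\infty$, the minimisers in its dynamic programming recursion are the *nominal inputs* at $(n,x)$. A *nominal policy* almost surely uses nominal inputs. Equivalently, it solves (1) with $\alpha=1$.

**Assumptions.** A *rule* $d$ assigns an input to each state in a subset of $\mathcal X^s$. Its graph has an edge $x\to x'$ of cost $\ell(x,d(x))$ whenever $x'$ is safe and $\mathcal Q(x'|x,d(x))>0$. The rule is *regular with hub* $\hat x$ if both of the following hold:

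- for some $m\ge1$, every state in its domain has a walk of exactly $m$ edges to $\hat x$;
- two cycles reachable from $\hat x$ have different mean costs.

**Assumption 1 (Failure is avoidable).** We have $x_0\in\mathcal V$. There are $g\in\mathbb R$, $v:\mathcal V\to\mathbb R$ and a regular rule $f$ on $\mathcal V$, using only riskless pairs, such that every riskless pair satisfies
$$\Delta(x,u):=\ell(x,u)+\sum_{x'}\mathcal Q(x'|x,u)v(x')-v(x)-g\ \ge0,$$
with equality if and only if $u=f(x)$.

This is the average-cost optimality equation with a unique minimiser. Under $f$, the cost has mean rate $g$ and an asymptotic variance that we denote by $\sigma^2$. Regularity gives $g>0$ and $\sigma>0$ (Lemma A.1).

**Assumption 2 (Risk is attractive).** At least one of the following holds.

(a) There are $\theta,\rho>0$, a function $\chi:\mathcal X^s\to(0,\infty)$ and a regular rule $d$ on $\mathcal X^s$, using a risky pair at its hub, such that for all $x\in\mathcal X^s$ and $u\in\mathcal U$,
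$$e^{-\theta\ell(x,u)}\sum_{x'}\mathcal Q(x'|x,u)\chi(x')\le\rho\,\chi(x), \tag{3}$$
with equality if and only if $u=d(x)$.

(b) Every safe state has an input with $\ell(x,u)=0$ and $\mathcal Q(\mathcal X^s|x,u)>0$.

Relation (3) is the Howard–Matheson equation [9] for maximising $\mathbb E[e^{-\theta L}\mathbb 1_S]$. Case (a) asks that this criterion prefer a risky rule for *some* $\theta$, however large. Section IV gives checkable sufficient conditions.

## III. Methodology

Our main result compares an arbitrary solution of (2) with a policy that never fails.

**Theorem III.1 (Fate of the Deselected Trajectories).** *Let Assumptions 1 and 2 hold and fix $\alpha\in(0,1)$. There are $C,\delta,N_0>0$ such that the following holds for all $N\ge N_0$ and every optimal solution $(\pi,a)$ of (2).*

1. *The safety of $\pi$ satisfies $\alpha\le\mathbb P^\pi_{x_0}(S)\le\alpha+C/\sqrt N$.*

2. *There are a nominal policy $\pi^\circ$, a number $\lambda$ with $|\lambda-Ng-\sigma z_\alpha\sqrt N|\le C$, and a coupling of the trajectories $h_N,h_N^\circ$ of $\pi,\pi^\circ$, with costs $L,L^\circ$, such that*
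$$\mathbb E\big[|L-L^\circ|\,\mathbb 1_S\big]\le C/\sqrt N. \tag{4}$$
*Outside an event of probability at most $C/\sqrt N$,*
$$L^\circ\le\lambda\ \Longrightarrow\ h_N=h_N^\circ,$$
$$L^\circ>\lambda\ \Longrightarrow\ \pi\text{ fails, and }\ \delta(L^\circ-\lambda)\le N-\tau\le C(L^\circ-\lambda).$$

3. *For every $s\in\{0,\dots,N\}$, some feasible pair for (2) has failure probability at most $Cs/\sqrt N$ and objective at most $J_N^\star+Ce^{-\delta s}/\sqrt N$. For $s=0$ its policy is $\pi^\circ$.*

The overrun $L^\circ-\lambda$ is of order $\sqrt N$, so failures occur when the mission is almost complete. By part 3, all of them together improve an objective of order $N$ by $O(N^{-1/2})$.

**Corollary III.2 (Survivorship Bias).** *In the setting of Theorem III.1, $\mathbb E[L^\circ]=Ng+O(1)$, whereas*
$$\mathbb E^\pi_{x_0}[L\mid S]=Ng-\frac{\varphi(z_\alpha)}{\alpha}\,\sigma\sqrt N+o(\sqrt N).$$

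A comparison of the mean costs of safe trajectories thus favours $\pi$ by order $\sqrt N$. By (4), the nominal policy would have completed those same runs at essentially the same cost. This is the selection effect known in statistics as truncation by death [12].

The proofs are in Appendices D and E. We now describe their ingredients.

### A. Budget Dynamics

Problem (2) minimises $\alpha$ times a lower-tail conditional value-at-risk, with failure counted as infinite cost. We use the usual dual description of such problems [1], [13], [14].

In terms of the probabilities of histories and the products $a(h_N)\mathbb P^\pi_{x_0}(h_N)$, (2) is a finite linear program. Hence there is a multiplier $\lambda\ge0$ such that every optimal pair maximises $\mathbb E[a(\lambda\mathbb 1_S-L)]$. Pointwise maximisation over $a$ and complementary slackness give, almost surely,
$$a=1\ \text{on}\ S\cap\{L<\lambda\},\qquad a=0\ \text{on}\ S\cap\{L>\lambda\},\qquad \lambda\big(\mathbb E[a\mathbb 1_S]-\alpha\big)=0. \tag{5}$$
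The policy therefore maximises $\mathbb E[(\lambda-L)^+\mathbb 1_S]$. With $n$ steps to go and remaining *budget* $b$, the value function of this problem satisfies
$$U_0(x,b)=b^+,\qquad U_n(x,b)=\max_u\sum_{x'}\mathcal Q(x'|x,u)\,U_{n-1}\big(x',b-\ell(x,u)\big). \tag{6}$$
We call a policy *greedy* if, while safe, it almost surely applies maximisers of (6). Every optimal policy of (2) is greedy for the budgets $b_k=\lambda-c_k$.

### B. The Nominal Region and the Failure Band

**Proposition III.3 (Turnpike).** *Under Assumption 1 there are $n_0\in\mathbb N$, $r_+\in[0,g)$ and $B>0$ with the following properties.*

1. *For $n>n_0$ and $x\in\mathcal V$, the only nominal input is $f(x)$.*
2. *If $n\ge1$, $v_n(x)<\infty$ and $b\ge r_+n+B$, then every maximiser in (6) is nominal.*

Since $r_+<g$, this region includes budgets that are met only with exponentially small probability. Further down, the behaviour changes.

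**Proposition III.4 (Failure Band).** *Under Assumptions 1 and 2(a) there are $r_-\in[0,g)$, $p>0$ and $K\in\mathbb N$ such that the following holds for all large $n$. From any safe state with $n$ steps to go and $|b-r_-n|\le\sqrt n$, every greedy policy fails within $K$ steps with probability at least $p$.*

The proofs are in Appendices B and C. To see how the two results combine, consider a run whose deficit $gn-b$ is of order $\sqrt N$. It leaves the nominal region when $n$ is of order $\sqrt N$. The remaining fluctuations, of order $\sqrt n$, cannot repair the deficit. The ratio $b/n$ therefore keeps falling, and the run has to spend at least of order $\sqrt n$ steps in the failure band.

### C. Restoring Safety

Theorem III.1 covers every optimal policy, so choosing the safest one does not help. A very small penalty does.

**Corollary III.5 (Failure Penalty).** *In the setting of Theorem III.1, add $\kappa\,\mathbb P^\pi_{x_0}(S^c)$ to the objective of (2), where $\kappa\in(0,1]$ may depend on $N$. Every solution of the penalised problem fails with probability at most*
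$$\frac{C\,(1+\log(1/\kappa))}{\sqrt N},$$
*where $C$ does not depend on $\kappa$.*

## IV. Examples

**Generic Mixing Systems.** For a rule $d$ on $\mathcal X^s$, let $\rho_d(\theta)$ be the spectral radius of the matrix
$$\big[e^{-\theta\ell(x,d(x))}\mathcal Q(x'|x,d(x))\big]_{x,x'\in\mathcal X^s}.$$
Call $d$ riskless if all its pairs are riskless.

**Proposition IV.1.** *Suppose that $x_0\in\mathcal V=\mathcal X^s$, that $|\mathcal X^s|\ge2$, and that the matrix of every rule is primitive. For all costs $\ell$ outside finitely many hyperplanes, Assumption 1 holds, and Assumption 2(a) is equivalent to*
$$\max_d\rho_d(\theta)>\max_{d\ \mathrm{riskless}}\rho_d(\theta)\quad\text{for some }\theta>0. \tag{7}$$

The proof is in Appendix F. Condition (7) holds whenever risk saves cost on average and failures are rare enough. To make this precise, fix the set of risky pairs and the kernel conditioned on survival. Suppose that, under this kernel, some rule $d$ has average cost $g_d$ below the best riskless average cost $g$. If all one-step failure probabilities are at most $\bar\eta$, then
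$$\rho_d(\theta)\ge(1-\bar\eta)\big(1-\theta g_d+O(\theta^2)\big).$$
The right side of (7) is $1-\theta g+O(\theta^2)$. Choosing first $\theta$ and then $\bar\eta$ small proves (7).

**A Sharp Threshold.** Let $\mathcal X^s=\mathcal U=\{0,1\}$ and $\ell(x,u)=1+x$. From either safe state, input $0$ leads to each safe state with probability $1/2$. Input $1$ leads to states $0$ and $1$ with probabilities $p_0,p_1>0$, where $p_0+p_1<1$, and fails otherwise. Assumption 1 holds with $f\equiv0$, $g=3/2$ and $v(x)=x$.

Suppose that $p_0\le1/2$. Since $U_n(0,b)\ge U_n(1,b)\ge0$, input $0$ always maximises (6). Use it throughout, let $\lambda$ be an $\alpha$-quantile of $L$, and let $a$ select the cheapest fraction $\alpha$. This pair maximises the Lagrangian and meets the constraint with equality, so it is optimal. The safest optimal policy has safety $1$.

Suppose that $p_0>1/2$. For large $\theta$, (3) holds with $d\equiv1$, $\chi(x)=e^{-\theta x}$ and $\rho=e^{-\theta}(p_0+p_1e^{-\theta})$. Every optimal policy has safety $\alpha+O(N^{-1/2})$. This includes $(p_0,p_1)=(0.51,0.01)$, where the risky input crashes $48\%$ of the time.

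## V. Conclusion & Outlook

Under Assumptions 1 and 2, long-horizon safe-optimal control behaves like a never-failing controller whose most expensive runs are destroyed shortly before completion. The free weight makes the incentive for these crashes tiny without removing it. The result concerns exact optimisers for a fixed finite MDP as $N\to\infty$, and makes no claim about the short-horizon gains reported in [1]. We have shown that Assumption 2 is necessary only within the two-state family. A general necessary and sufficient condition, the limit law of $(N-\tau)/\sqrt N$, and continuous state spaces remain open.

## Appendix

### A. Preliminary Estimates

**Lemma A.1.** *Let $P$ be a finite stochastic matrix with state costs $\ell(x)\in[0,\bar\ell]$ and a regular graph. Let $c_n$ be the accumulated cost, $r$ its mean rate and $\varsigma^2$ its asymptotic variance. Then $\varsigma>0$, and the following hold for all initial states.*

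1. *For $n\ge1$, $\ \sup_t|\mathbb P_x(c_n\le nr+t\varsigma\sqrt n)-\Phi(t)|\le C/\sqrt n$.*
2. *For all $\epsilon,\gamma>0$ there is $\beta>0$ such that, for all large $n$ and all $b\ge(r-\beta)n$,*
$$\mathbb E_x e^{-\epsilon|b-c_n|}\le\gamma\,\mathbb P_x(c_n\le b).$$
3. *Let $F>0$, with $\log F$ being $\epsilon$-Lipschitz and $\epsilon$ small enough. For all $n\ge0$ and all $b,x,x'$,*
$$\mathbb E_{x'}F(b-c_n)\le(1+C\epsilon)\,\mathbb E_xF(b-c_n),$$
*where $C$ does not depend on $F$ or $\epsilon$.*

Part 1 implies, for an interval $I$,
$$\frac{\delta|I|-C}{\sqrt n}\le\mathbb P_x(c_n\in I)\le\frac{C(1+|I|)}{\sqrt n}, \tag{8}$$
where the lower bound requires $I\subseteq[nr-2\sqrt n,nr+2\sqrt n]$. Summing over unit intervals gives $\mathbb E_xe^{-\epsilon|b-c_n|}\le C_\epsilon/\sqrt n$ for all $b$.

*Proof.* The variance $\varsigma^2$ is the stationary mean square of $\ell(x)+v(x')-v(x)-r$, where $v$ solves Poisson's equation. If it vanished, all cycles reachable from the hub would have mean cost $r$. Hence $\varsigma>0$.

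1) We use Nagaev's method [15], keeping track of uniformity under small tilts. We have $P^m(x,\hat x)\ge\delta_0>0$ for all $x$, so $P^m$ contracts oscillations by the factor $1-\delta_0$. Thus $1$ is a simple eigenvalue and all others lie inside the unit circle. Analytic perturbation of the matrix $e^{-z\ell(x)}P(x,x')$ gives, for large $n$ and $z$ in a fixed complex disc around $0$,
$$\Lambda_n(z):=\log\mathbb E_xe^{-zc_n}=n\Lambda(z)+R_n(z).$$
Here $\Lambda$ and $R_n$ are analytic, $R_n$ is bounded uniformly in $n$, $\Lambda'(0)=-r$ and $\Lambda''(0)=\varsigma^2$.

For $s\in[0,s_0]$ with $s_0$ small, let $d\mathbb P^s=e^{-sc_n-\Lambda_n(s)}d\mathbb P_x$ and $r(s)=-\Lambda'(s)$. By Cauchy's estimates, the characteristic function of $c_n-nr(s)$ under $\mathbb P^s$ is
$$\exp\!\big(-n\Lambda''(s)t^2/2+O(|t|+n|t|^3)\big),\qquad|t|\le t_0.$$
For small $t_0$, it differs from that of $\mathcal N(0,n\Lambda''(s))$ by at most $C(|t|+n|t|^3)e^{-\delta nt^2}$. Esseen's smoothing inequality [16, XVI.3] bounds the distance between the distribution functions by
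$$C\int_{-t_0}^{t_0}(1+nt^2)e^{-\delta nt^2}dt+\frac{C}{t_0\sqrt n}=O(n^{-1/2}).$$
Taking $s=0$ proves part 1. Moreover, (8) holds for $\mathbb P^s$ and $r(s)$, uniformly in $s\in[0,s_0]$.

2) For $b\ge rn$ and large $n$, the left side is at most $C_\epsilon/\sqrt n$ and $\mathbb P_x(c_n\le b)\ge1/3$.

For smaller $b$, fix $A>0$ and put $s_1=\min(s_0,\epsilon/2,1/A)$ and $\beta=r-r(s_1)>0$. Then $b=nr(s)$ for some $s\in[0,s_1]$. With $\Gamma=e^{\Lambda_n(s)+sb}$ we have $d\mathbb P_x=\Gamma e^{-s(b-c_n)}d\mathbb P^s$. Hence, for large $n$,
$$\mathbb E_xe^{-\epsilon|b-c_n|}\le\Gamma\,\mathbb E^se^{-\epsilon|b-c_n|/2}\le\frac{\Gamma C_\epsilon}{\sqrt n},$$
$$\mathbb P_x(c_n\le b)\ge\frac\Gamma e\,\mathbb P^s(b-A\le c_n\le b)\ge\frac{\Gamma(\delta A-C)}{e\sqrt n}.$$
The constants do not depend on $A$, so a large $A$ gives the claim.

3) Let $\Omega_n$ be the supremum over $b,x,x'$ of the ratio of the two expectations. For $n<m$ we have $\Omega_n\le e^{2\epsilon m\bar\ell}$. In general, condition on the first $m$ steps. Ignoring their cost changes each expectation by a factor of at most $e^{\epsilon m\bar\ell}$, and the two laws of $x_m$ share mass $\delta_0$. Therefore
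$$\Omega_{n+m}\le e^{2\epsilon m\bar\ell}\big(\delta_0+(1-\delta_0)\Omega_n\big).$$
For small $\epsilon$ this recursion is a contraction with fixed point $1+O(\epsilon)$. ∎

**A Weight for Risky Pairs.** Let $q$ be the smallest positive transition probability and let $M=|\mathcal X|$. Define
$$\mathcal D_0=\{x^\dagger\},\qquad\mathcal D_j=\{x:\mathcal Q(\mathcal D_{j-1}|x,u)>0\text{ for all }u\}.$$
These sets increase to $\mathcal D_M=\mathcal X\setminus\mathcal V$, and $v_j=\infty$ exactly on $\mathcal D_j$. From $\mathcal D_j$, every policy fails within $j$ steps with probability at least $q^j$.

Put $w=1$ on $\mathcal V$, $w(x^\dagger)=0$, and $w=1-(q/2)^j$ on $\mathcal D_j\setminus\mathcal D_{j-1}$. Then $w\ge1/2$ on $\mathcal X^s$. A risky pair at $x\in\mathcal V$ has $\sum_{x'}\mathcal Q(x'|x,u)w(x')<1$. At $x\in\mathcal D_j\setminus\mathcal D_{j-1}$, this sum is at most $1-q(q/2)^{j-1}<w(x)$. So there is $\eta>0$ with
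$$\sum_{x'}\mathcal Q(x'|x,u)w(x')\le(1-\eta)w(x)\quad\text{for every risky pair.} \tag{9}$$

Extend $v$ by zero outside $\mathcal V$ and define, for safe $x,x'$,
$$\xi(x,u,x')=\ell(x,u)+v(x')-v(x)-g,\qquad\bar\xi=\max|\xi|.$$
For a riskless pair, the mean of $\xi$ is $\Delta(x,u)\ge0$.

**Lemma A.2.** *Under Assumption 1, for each $\zeta>0$ there are $C,\delta>0$ such that, for every policy, every safe initial state and all $0\le j\le n$,*
$$\mathbb P\big(x_j\in\mathcal X^s,\ c_j\le gj-\zeta n\big)\le Ce^{-\delta n}.$$

*Proof.* For small $t>0$, every pair satisfies
$$\sum_{x'}\mathcal Q(x'|x,u)w(x')e^{-t\xi(x,u,x')}\le e^{t^2\bar\xi^2/2}w(x).$$
For riskless pairs this is Hoeffding's lemma. For risky pairs it follows from (9) once $(1-\eta)e^{t\bar\xi}\le1$. Along a safe path, the first $j$ values of $\xi$ sum to $c_j-gj+O(1)$. Iteration and Markov's inequality bound the probability by $Ce^{-t\zeta n+t^2\bar\xi^2n/2}$. Take $t$ small. ∎

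### B. Proof of Proposition III.3

Let $P_f$ be the transition matrix of $f$ on $\mathcal V$, with hub $\hat x$ and constants $m,\delta_0$ as above. Choose $\Delta>0$ such that $\Delta(x,u)\ge\Delta$ for all riskless pairs with $u\ne f(x)$. We first treat nominal inputs and short horizons. We then construct a supersolution of (6) and show that $U_n$ is close to it.

**Step 1: Nominal inputs.** For $n\ge M$, the function $e_n=v_n-ng-v$ on $\mathcal V$ satisfies
$$e_{n+1}(x)=\min_{u\ \text{riskless}}\Big[\Delta(x,u)+\sum_{x'}\mathcal Q(x'|x,u)e_n(x')\Big].$$
Hence $\max e_n$ is nonincreasing and $\min e_n$ is nondecreasing. Unrolling the recursion shows that an $n$-step nominal policy deviates from $f$ at most $\operatorname{osc}(e_M)/\Delta$ times in expectation during its first $n-M$ steps.

Fix $j$ and start this policy at a minimiser of $e_n$. Among those steps, some block of $j$ consecutive ones contains a deviation with probability $O(j/n)$. If this block ends with $k$ steps to go, then
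$$\min e_n\ge\min P_f^je_k-O(j/n),\qquad\max e_n\le\max e_{k+j}\le\max P_f^je_k.$$
It follows that $\operatorname{osc}e_n\le(1-\delta_0)^{\lfloor j/m\rfloor}\operatorname{osc}e_M+O(j/n)$, so $\operatorname{osc}e_n\to0$. Fix $n_0\ge M$ with $\operatorname{osc}e_{n_0}\le\Delta/8$. Part 1 follows from the recursion.

**Step 2: Fixed horizons.** We claim that for each $n$ there is $B_n$ such that, if $b\ge B_n$ and $v_n(x)<\infty$, then $U_n(x,b)=b-v_n(x)$ and all maximisers are nominal. This is clear for $n=0$. For $n\ge1$, an input that can lead to $\mathcal D_{n-1}$ has value at most $(1-q^n)b$. By induction, for large $b$ any other input has value
$$b-\ell(x,u)-\sum_{x'}\mathcal Q(x'|x,u)v_{n-1}(x').$$
The claim follows by taking $b$ large.

**Step 3: A supersolution.** Define
$$(\mathcal T_uH)(x,y)=\sum_{x'}\mathcal Q(x'|x,u)\,H\big(x',y-\xi(x,u,x')\big),$$
and write $\mathcal T_f$ when $u=f(x)$. For small $\epsilon>0$, let
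$$\psi(y)=\begin{cases}e^{\epsilon y-1}/\epsilon,&y\le1/\epsilon,\\ y,&y\ge1/\epsilon.\end{cases}$$
Then $\psi(y)\ge y^+$, $\psi\ge\psi'/\epsilon$, and $\log\psi'$ is $\epsilon$-Lipschitz. On $\mathcal V$ put
$$H_n=\mathcal T_f^n\psi,\qquad D_n=\partial_yH_n=\mathcal T_f^n\psi'>0.$$
Let $\hat H_n(y)$ and $\hat D_n(y)$ be their values at the hub. For safe $x\notin\mathcal V$, put $H_n(x,y)=w(x)\hat H_n(y)$. In this step all $O(\cdot)$ terms are uniform in $n$, $y$ and $\epsilon$.

We have $D_n(x,y)=\mathbb E^f_x\psi'\big(y+ng-c_n+v(x)-v(x_n)\big)$. Lemma A.1(3) therefore gives
$$D_n(x,y-t)=(1+O(\epsilon))\hat D_n(y),\qquad x\in\mathcal V,\ |t|\le m\bar\xi. \tag{10}$$
Averaging (10) gives $\hat D_{n+j}=(1+O(\epsilon))\hat D_n$ for $j\le m$. Integrating (10) in $t$, and using that sums of $\xi$ have mean zero under $f$, gives
$$H_{n+j}(\cdot,y)=P_f^jH_n(\cdot,y)+O(\epsilon)\hat D_n(y)\quad\text{on }\mathcal V,\qquad j\le m.$$
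Consequently $\Theta_n=\operatorname{osc}_{\mathcal V}H_n(\cdot,y)/\hat D_n(y)$ is $O(\epsilon)$ for $n<m$, and
$$\Theta_{n+m}\le(1+O(\epsilon))\big((1-\delta_0)\Theta_n+O(\epsilon)\big).$$
Thus $\Theta_n=O(\epsilon)$ for all $n$. Together with (10), this shows that for all safe $x$ and $|t|\le\bar\xi$,
$$H_n(x,y-t)=w(x)\big[\hat H_n(y)-(t+O(\epsilon))\hat D_n(y)\big]. \tag{11}$$

For a riskless pair, (11) gives
$$\mathcal T_uH_n=\hat H_n-(\Delta(x,u)+O(\epsilon))\hat D_n.$$
In particular, $H_{n+1}=w\,[\hat H_n+O(\epsilon)\hat D_n]$ at every safe state. For a risky pair, (9), (11) and $\hat H_n\ge\hat D_n/\epsilon$ give
$$\mathcal T_uH_n\le(1-\eta)w(x)\hat H_n+O(1)\hat D_n\le H_{n+1}-\Big(\frac\eta{2\epsilon}-O(1)\Big)\hat D_n.$$
For small $\epsilon$ we conclude that $\mathcal T_uH_n\le H_{n+1}$ for all pairs, and that
$$\mathcal T_uH_n\le H_{n+1}-\tfrac\Delta2D_{n+1}\qquad\text{for }x\in\mathcal V,\ u\ne f(x). \tag{12}$$

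**Step 4: Comparison.** Put
$$W_n(x,y)=U_{n_0+n}\big(x,\ y+(n_0+n)g+v(x)+\min e_{n_0}\big).$$
Then (6) reads $W_{n+1}=\max_u\mathcal T_uW_n$, with the same maximisers. There is $A>0$, independent of $\epsilon$, such that:

- $W_0(x,y)=0$ for $y\le-A$;
- $y-\Delta/8\le W_0(x,y)\le y$ for $x\in\mathcal V$ and $y\ge A$, by Step 2;
- $W_0(x,y)\le w(x)y$ for safe $x\notin\mathcal V$ and $y\ge A$.

The last property holds because survival from $x\in\mathcal D_j\setminus\mathcal D_{j-1}$ has probability at most $1-q^j<w(x)$.

Fix $\epsilon$ so small that Step 3 applies, $1/\epsilon\ge A$ and $\psi(-A)\ge2A$. By monotonicity, $W_0\le A$ for $|y|\le A$. Hence $W_0\le w\psi=H_0$ everywhere, and $W_n\le H_n$ by induction.

For the reverse bound, checking $y\ge1/\epsilon$ and $y\le1/\epsilon$ separately shows that on $\mathcal V$,
$$\psi-W_0\le\tfrac\Delta8\psi'+\tfrac e\epsilon\,e^{-\epsilon|y|}.$$
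Since $W_n\ge\mathcal T_f^nW_0$, we obtain
$$H_n-W_n\le\tfrac\Delta8D_n+C_\epsilon\,\mathbb E^f_xe^{-\epsilon|y+ng-c_n|}.$$
Also $D_n(x,y)\ge e^{-1-2\epsilon\|v\|_\infty}\,\mathbb P^f_x(c_n\le y+ng)$. By Lemma A.1(2), there is $\beta\in(0,g)$ such that $H_n-W_n\le\frac\Delta4D_n$ on $\mathcal V$ for all large $n$ and all $y\ge-\beta n$. In this range, (12) gives for $u\ne f(x)$
$$\mathcal T_uW_{n-1}\le\mathcal T_uH_{n-1}\le H_n-\tfrac\Delta2D_n<W_n.$$

In the original coordinates, $f(x)$ is therefore the only maximiser of (6) when $x\in\mathcal V$, $n$ is large and $b\ge(g-\beta/2)n$. Set $r_+=g-\beta/2$, and choose $B>0$ above the constants $B_n$ of the finitely many remaining horizons. ∎

### C. Proof of Proposition III.4

**Step 1: Tilting.** Define
$$\tilde{\mathcal Q}(x'|x,u)=\frac{e^{-\theta\ell(x,u)}\mathcal Q(x'|x,u)\chi(x')}{\rho\,\chi(x)},\qquad\tilde U_n(x,b)=\frac{U_n(x,b)}{\rho^n\chi(x)e^{\theta b}}.$$
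Then $\tilde U_n$ obeys the recursion in (6) with $\tilde{\mathcal Q}$ in place of $\mathcal Q$. By (3), $\tilde{\mathcal Q}(\cdot|x,u)$ has mass one for $u=d(x)$ and mass at most some $\omega<1$ otherwise. Let $\tilde P$ be the stochastic matrix obtained from $d$. Its graph is that of $d$, so Lemma A.1 applies. Let $r_-\in[0,\bar\ell]$ be its mean cost rate.

We check that $r_-<g$. By Jensen's inequality,
$$\sum_{x'}\tilde P(x,x')\log\frac{\mathcal Q(x'|x,d(x))}{\tilde P(x,x')}\le\log\mathcal Q(\mathcal X^s|x,d(x))\le0.$$
The hub uses a risky pair, so failure is reachable from it under $d$. The last inequality is thus strict at some recurrent state of $\tilde P$. Averaging over the stationary law of $\tilde P$ gives $\theta r_-+\log\rho<0$.

Next take logarithms in (3) with $u=f(x)$, apply Jensen's inequality, and average over the stationary law of $P_f$. This gives $\log\rho\ge-\theta g$. Hence $r_-<g$.

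**Step 2: Bounds up to a constant factor.** Let $G_n(x,b)=\tilde{\mathbb E}_xe^{-\epsilon|b-c_n|}$, with expectation under $\tilde P$. For $u\ne d(x)$, Lemma A.1(3) gives
$$\sum_{x'}\tilde{\mathcal Q}(x'|x,u)\,G_n\big(x',b-\ell(x,u)\big)\le\omega(1+C\epsilon)e^{\epsilon\bar\ell}\,G_{n+1}(x,b).$$
Fix $\epsilon<\theta$ so small that the factor on the right is at most one. For $u=d(x)$ the left side equals $G_{n+1}(x,b)$, so $G_n$ is a supersolution. Since $\tilde U_0=b^+e^{-\theta b}/\chi(x)\le CG_0$, induction and (8) yield
$$\tilde U_n(x,b)\le C/\sqrt n\qquad\text{for all }x,\ b\text{ and }n\ge1. \tag{13}$$

Conversely, $\tilde U_n(x,b)\ge\tilde{\mathbb E}_x\tilde U_0(x_n,b-c_n)$, and $\tilde U_0$ is bounded away from zero for budgets in $[1,A]$. Applying (8) to $I=[b-A,b-1]$, with $A$ a large constant, gives for all large $n$
$$\tilde U_n(x,b)\ge\delta/\sqrt n\qquad\text{whenever }|b-r_-n|\le\sqrt n. \tag{14}$$

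**Step 3: Riskless inputs lose tilted mass.** Put $\chi(x^\dagger)=0$. For a trajectory started at $x$, let
$$Z_j=\frac{e^{-\theta c_j}\chi(x_j)}{\rho^j\chi(x)}.$$
Let $E_j$ be the event that the first $j$ pairs are riskless. Under any policy, $\mathbb E[Z_j\mathbb 1_{E_j}]\le Y_j(x)$, where
$$Y_0=1,\qquad Y_{j+1}(x)=\max_{u\ \text{riskless}}\sum_{x'}\tilde{\mathcal Q}(x'|x,u)Y_j(x'),$$
and an empty maximum is zero.

Clearly $Y_j\le1$, and $Y_1\le\omega$ at the hub of $d$. If $x\to x'$ is an edge of $d$ and $Y_j(x')<1$, then $Y_{j+1}(x)<1$. Indeed, the input $d(x)$ puts positive mass on $x'$, and every other input has total mass at most $\omega$. Regularity of $d$ now gives $\max Y_{m+1}<1$. Since $\max Y_j$ is submultiplicative, it tends to zero.

**Step 4: Conclusion.** Start a greedy policy in the band. For every $j\le n$,
$$\tilde U_n(x,b)=\mathbb E\big[Z_j\,\tilde U_{n-j}(x_j,b-c_j)\big],$$
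where failed trajectories contribute zero. For large $n\ge2j$, (13) and (14) imply $\mathbb E[Z_j]\ge\delta_1$, with $\delta_1>0$ *independent of $j$*.

Fix $j$ with $\max Y_j\le\delta_1/2$. Then $\mathbb E[Z_j\mathbb 1_{E_j^c}]\ge\delta_1/2$. Since $Z_j\le\rho^{-j}\max\chi/\min\chi$, a risky pair is used in the first $j$ steps with probability bounded away from zero. A risky pair is followed by failure within $M+1$ steps with probability at least $q^{M+1}$. The claim follows with $K=j+M+1$. ∎

### D. Proof of Theorem III.1

Under Assumption 2(a), take $r_-$ from Proposition III.4. Otherwise set $r_-=0$. Proposition III.3 stays true when $r_+$ is increased, so assume $r_-<r_+<g$. Put
$$\zeta=\frac{g-r_+}2,\qquad\vartheta=\frac{\zeta}{2(g-r_-)}\in(0,\tfrac14).$$
Let $\lambda$ be the multiplier from Section III-A. Define the exit time from the nominal region,
$$T=\min\{k\le N:\ b_k<r_+(N-k)+B\},$$
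with $T=\infty$ if there is no exit. On $\{T\le N\}$ let $\nu=N-T$.

Before $T$, the policy $\pi$ uses nominal inputs, so it is safe up to and including time $\min(T,N)$. Let $\pi^\circ$ follow $\pi$ before $T$ and use nominal inputs afterwards. It is a nominal policy. Couple the two trajectories so that they agree up to $T$ and are conditionally independent afterwards.

**Step 1: The exit time.** By (5), $\mathbb P(S,\,L\le\lambda)\ge\alpha$. Lemma A.2 then forces $\lambda>(g-\zeta)N\ge r_+N+B$ for large $N$. In particular, $\lambda>0$ and $T\ge1$. At an exit we therefore have
$$r_+\nu+B-\bar\ell\le b_T<r_+\nu+B. \tag{15}$$

So on $\{T=k\}$, the cost $c_k^\circ=c_k$ lies in a deterministic interval of length $\bar\ell$. The policy $\pi^\circ$ applies $f$ in all but the last $n_0$ steps. Hence $c_k^\circ$ is within $n_0\bar\ell$ of the cost of a chain run under $f$, and (8) gives
$$\mathbb P(T=k)\le C/\sqrt k,\qquad1\le k\le N. \tag{16}$$
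Since $(n+1)(N-n)\ge N$ for $0\le n<N$, every function $F\ge0$ satisfies
$$\mathbb E\big[F(\nu)\mathbb 1_{T\le N}\big]\le\frac C{\sqrt N}\sum_{n\ge0}\sqrt{n+1}\,F(n). \tag{17}$$

**Step 2: After the exit.** Condition on a history $h_T$ of positive probability with $\nu=n$. We claim that
$$\mathbb P(S,\,L\le\lambda\mid h_T)+\mathbb P(L^\circ-\lambda\le\zeta n/2\mid h_T)\le Ce^{-\delta n}, \tag{18}$$
$$\mathbb P(\tau>N-\vartheta n\mid h_T)\le Ce^{-\delta\sqrt n}. \tag{19}$$
By enlarging $C$, it suffices to treat large $n$. By (15), $b_T+\zeta n/2\le(g-\zeta)n$, so (18) follows from Lemma A.2.

For (19), let $j^*=n-\lceil\vartheta n\rceil$ and $y_j=b_{T+j}-r_-(n-j)$. Let $E$ be the event that $x_{T+j^*}$ is safe and $c_{T+j^*}-c_T>gj^*-\zeta n$. By Lemma A.2, it suffices to bound the probability of $E$. On $E$,
$$y_{j^*}<(g-r_-)(n-j^*)-\zeta n+B=-\zeta n/2+O(1)<0.$$

Suppose that Assumption 2(a) holds. By (15), $y_0>\sqrt{\vartheta n}$, and the increments of $y_j$ are at most $\bar\ell$ in absolute value. So on $E$, at least $\lfloor\sqrt{\vartheta n}/\bar\ell\rfloor$ indices $j<j^*$ satisfy
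$$0\le y_j\le\sqrt{\vartheta n}\le\sqrt{n-j}.$$
At each of them, Proposition III.4 applies. Take the first such index, and then repeatedly the first one at least $K$ steps later. These are stopping times, and on $E$ the trajectory is safe at no fewer than $\delta\sqrt n$ of them. After each, it fails within $K$ steps with conditional probability at least $p$. Hence $\mathbb P(E\mid h_T)\le(1-p)^{\delta\sqrt n-1}$.

Otherwise Assumption 2(b) holds and $y_j=b_{T+j}$. Zero-cost inputs show that, at every horizon and safe state, the value in (6) is positive exactly when $b>0$. A greedy policy therefore keeps the budget positive while it is safe, so $E$ has probability zero. This proves (19).

**Step 3: Parts 1 and 2.** On $\{T=\infty\}$, the two trajectories coincide, are safe, and cost at most $\lambda-B<\lambda$. Call an outcome exceptional if $T\le N$ and either $\tau>N-\vartheta\nu$ or $L^\circ-\lambda\le\zeta\nu/2$. By (17)–(19), exceptional outcomes have probability at most $C/\sqrt N$. Any other outcome with $T\le N$ has $\nu\ge1$ and, using (15),
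$$\vartheta\nu\le N-\tau<\nu,\qquad\zeta\nu/2<L^\circ-\lambda\le2\bar\ell\nu.$$
This proves both implications in part 2. After an exit we have $|L-L^\circ|\le\bar\ell\nu$, so (17) and (19) also prove (4).

By (5) and $\lambda>0$,
$$\mathbb P(T=\infty)\le\mathbb E[a\mathbb 1_S]=\alpha\le\mathbb P(S)\le\mathbb P(T=\infty)+C/\sqrt N.$$
This proves part 1. It also shows that $\mathbb P(L^\circ\le\lambda)=\alpha+O(N^{-1/2})$. Since $L^\circ$ is within $n_0\bar\ell$ of the cost under $f$, Lemma A.1(1) gives
$$\Phi\Big(\frac{\lambda-Ng}{\sigma\sqrt N}\Big)=\alpha+O(N^{-1/2}).$$
Inverting $\Phi$ near $\alpha$ yields the estimate on $\lambda$.

**Step 4: Part 3.** Follow $\pi$, but switch to $\pi^\circ$ at time $T$ if an exit occurs with $\nu\ge s$. On trajectories without a switch, keep the weight $a$. On every continuation of a switch at $h_T$, use the constant weight
$$\bar a(h_T)=\mathbb E^\pi[a\mathbb 1_S\mid h_T]\le Ce^{-\delta\nu},$$
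where the bound follows from (5) and (18). These continuations are safe, so the value of the constraint is unchanged.

Given such an $h_T$, the old objective is at least $\bar a\,c_T$ and the new one is at most $\bar a\,(c_T+\bar\ell\nu)$. By (17), the total increase is at most $Ce^{-\delta s}/\sqrt N$, after decreasing $\delta$. The new policy can fail only after an exit with $\nu<s$. By (16), this has probability at most
$$\sum_{k=N-s+1}^N\frac C{\sqrt k}\le\frac{2Cs}{\sqrt N}.\qquad∎$$

### E. Proofs of Corollaries III.2 and III.5

The variable $L^\circ-Ng$ differs by $O(1)$ from a martingale with bounded increments. It therefore has mean $O(1)$ and second moment $O(N)$. The events $S$ and $\{L^\circ\le\lambda\}$ differ with probability $O(N^{-1/2})$. By (4) and the Cauchy–Schwarz inequality,
$$\mathbb E[(L-Ng)\mathbb 1_S]=\mathbb E\big[(L^\circ-Ng)\mathbb 1_{L^\circ\le\lambda}\big]+O(N^{1/4}).$$
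By Lemma A.1(1) and uniform integrability, the right side is $-\sigma\varphi(z_\alpha)\sqrt N+o(\sqrt N)$. Dividing by $\mathbb P(S)\to\alpha$ proves Corollary III.2.

A solution of the penalised problem is feasible for (2), so its unpenalised objective is at least $J_N^\star$. Comparing it with the pair from Theorem III.1(3) gives
$$\kappa\,\mathbb P(S^c)\le C(e^{-\delta s}+\kappa s)/\sqrt N.$$
Take $s=\lceil\delta^{-1}\log(1/\kappa)\rceil$. If this exceeds $N$, the claimed bound is trivial for a suitable $C$. This proves Corollary III.5. ∎

### F. Proof of Proposition IV.1

By Perron–Frobenius theory, each $\rho_d$ is real analytic, and
$$-(\log\rho_d)'(0)=\sum_x\mu_d(x)\,\ell(x,d(x)).$$
Here $\mu_d>0$ is the normalised product of the left and right Perron vectors at $\theta=0$, which does not depend on $\ell$. Different rules give different linear forms in $\ell$. Moreover, a primitive graph on at least two states has two simple cycles of different lengths, and their mean costs are different linear forms. Outside finitely many hyperplanes, every rule is therefore regular, with any state as hub, and the numbers $(\log\rho_d)'(0)$ are distinct.

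For a riskless rule, the displayed form is its average cost. So there is a unique best riskless rule $f$. Let $(g,v)$ solve its Poisson equation. If a riskless $u\ne f(x)$ had $\Delta(x,u)\le0$, changing $f$ at $x$ would give another riskless rule of average cost at most $g$. Hence Assumption 1 holds.

The analytic functions $\rho_d$ are distinct, so they tie only at isolated points. If (7) holds, we can thus choose $\theta>0$ at which the maximiser $d$ is unique and uses a risky pair. Let $\rho$ and $\chi$ be its Perron root and right Perron vector. Suppose that some $u\ne d(x)$ violated strict inequality in (3). Changing $d$ at $x$ would give a matrix that maps $\chi$ to at least $\rho\chi$, and so has spectral radius at least $\rho$. This contradicts uniqueness, so Assumption 2(a) holds.

Conversely, under Assumption 2(a) we have $\rho_d(\theta)=\rho$. The matrix of a riskless rule maps $\chi$ to at most $\rho\chi$, with strict inequality at the hub of $d$. By irreducibility its spectral radius is below $\rho$, which proves (7). ∎
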